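# The size of self-organizing networks for tree automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Self-organizing networks for trees differ mainly in the internal representation by which a processed subtree is passed to its parent. We ask how this choice affects the number of neurons needed to implement a tree automaton with $n$ states and fan-out $k\ge 2$. If the winner has to identify the state, the worst case number is $\Theta(n^{k-1+1/k})$. The lower bound holds in the entire general framework of Hammer, Micheli, and Sperduti, for all representations and similarity measures and with unlimited precision. The unary code of the winner attains it, and this code is even optimal for each individual automaton. For Euclidean representations of dimension $d$ the number is $\Theta(n^k/d+n^{k-1+1/k})$, uniformly in $d$. Hence additional dimensions help up to $d\approx n^{1-1/k}$ and no further. The construction orders the states at random and lets each neuron serve a monotone chain of transitions. Finally, we consider binary trees for which the winner only has to decide membership in the language. Here the lattice index, the unary code, and the neural gas ranking require $\Theta(n^2)$, $\Theta(n^{3/2})$, and $\Theta(n)$ neurons, respectively.

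## 1 Introduction

A recursive self-organizing map processes a tree from the leaves to the root. At every node the neurons compete for the label and for the representations of the subtrees. The SOM for structured data (SOMSD) represents a subtree by the lattice index of its winner [12], whereas the recursive SOM (RecSOM) retains the activations of all neurons [20]. Hammer, Micheli, and Sperduti [14] unified these models in one dynamic, the GSOMSD, in which the representation is computed by an arbitrary function *rep*. For training without a lattice they proposed two further choices: a unary code of the winner for vector quantization, and the ranking of all neurons for neural gas. They compared representations with respect to cardinality, noise, locality, and topology.

The richer representations are expensive, since every neuron has to store context vectors as long as the network is large. It is natural to ask what is obtained in return: *does a richer representation allow a smaller map, and by how much?* If every tree of a finite set needs its own winner, the number of trees dictates the size of the map. The question has content once many trees may share a winner, and tree automata provide the standard tasks of this kind.

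It is known that SOMSD can simulate tree automata [15]. The direct construction spends a neuron on every transition, so its size is of order $n^k$ for $n$ states and fan-out $k$. The immediate lower bound is $n$. We are not aware of earlier bounds in between, although the capacities of several representations have been compared experimentally [19]. For supervised recursive networks, Gori, Küchler, and Sperduti [10] obtain implementations with roughly $n^{k/2}$ units. These use several layers per transition and distributed state codes, and we will see that this size cannot be reached if the winner of one competition has to identify the state. A single competition is a nearest neighbor representation, a model whose size has been studied for Boolean functions [4, 13]. In our setting the number of output values grows with $n$, and the code of the inputs is itself to be optimized.

We determine the order of the necessary size for every fan-out and every dimension of the representation. For binary trees the worst case numbers of neurons are, up to constant factors, as follows.

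| Representation | Winner identifies the state | Winner decides membership |
|---|---|---|
| index in a lattice of fixed dimension | $n^2$ | $n^2$ |
| best code of the winner in $\mathbb R^d$ | $n^2/d+n^{3/2}$ | $n^2/d+n^{3/2}$ |
| unary code of the winner | $n^{3/2}$ | $n^{3/2}$ |
| ranking of all neurons | $n^{3/2}$ | $n$ |

No representation at all, including that of RecSOM, improves on $n^{3/2}$ for identifying the state.

We first recall the dynamic and show that the unary code is optimal. We then prove the lower bounds by counting, and match them by a construction in which transitions share neurons. Afterwards we treat lattice indices and rankings, and we close with some open questions.

## 2 Structure processing maps and tree automata

Fix a fan-out $k\ge2$. A tree is either the empty tree $\xi$ or has the form $a(t_1,\dots,t_k)$ with a label $a\in\{0,1\}$ and trees $t_l$. We write $[N]=\{1,\dots,N\}$, and $\mathbf 1[\cdot]$ denotes the indicator of a condition. Constants in asymptotic notation may depend on $k$.

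### The recursive dynamic

A *network* is a GSOMSD in the sense of [14]. It consists of sets $\mathcal W\supseteq\{0,1\}$ and $\mathcal R$ with arbitrary real valued similarity measures $d_{\mathcal W}$ and $d_{\mathcal R}$, an element $r_\xi\in\mathcal R$, a function $rep:\mathbb R^N\to\mathcal R$, constants $\alpha,\beta>0$, and neurons $i\in[N]$ with weights $(w_i,c_{i1},\dots,c_{ik})\in\mathcal W\times\mathcal R^k$. The activation of neuron $i$ is

$$\tilde d(a(t_1,\dots,t_k),i)=\alpha\, d_{\mathcal W}(a,w_i)+\beta\sum_{l=1}^k d_{\mathcal R}(R(t_l),c_{il}),$$

where $R(\xi)=r_\xi$ and $R(t)=rep(\tilde d(t,1),\dots,\tilde d(t,N))$ for $t\neq\xi$. The *winner* $I(t)$ of a nonempty tree is the first neuron with minimum activation.

### Representations

A network is *Euclidean of dimension $d$* if $\mathcal W=\mathbb R$, $\mathcal R=\mathbb R^d$, and both similarity measures are squared Euclidean distances. This does not restrict *rep*. A network is *winner based* if $R(t)$ depends only on $I(t)$. Examples are SOMSD on any lattice and the merge context of [18], which is computed from the weights of the winner. We will compare three Euclidean models from [14]:

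1. $rep_S$ returns the index of the winner in a rectangular lattice, and $r_\xi=(-1,\dots,-1)$.
2. $rep_V$ returns the unit vector $\mathbf e_i$ if $i$ is the winner. We reserve one further coordinate for $r_\xi=\mathbf e_0$.
3. $rep_N$ returns the vector of ranks, where the rank of a neuron is the number of neurons with smaller activation. The vector $r_\xi$ may be chosen freely.

### Simulation and acceptance

A *tree automaton* $\mathcal A=(Q,\delta,q_0,F)$ has states $Q=[n]$, a transition function $\delta:\{0,1\}\times Q^k\to Q$, an initial state $q_0$, and accepting states $F\subseteq Q$. The state of a tree is given by $\delta^*(\xi)=q_0$ and

$$\delta^*(a(t_1,\dots,t_k))=\delta(a,\delta^*(t_1),\dots,\delta^*(t_k)).$$

We assume that every state is the state of some tree, since other states can be deleted.

**Definition 2.1** *A network* simulates *$\mathcal A$ if there is a map $\gamma:[N]\to Q$ with $\gamma(I(t))=\delta^*(t)$ for all $t\ne\xi$. It* accepts the language *of $\mathcal A$ if there is a set $F'\subseteq[N]$ with $I(t)\in F'\iff\delta^*(t)\in F$ for all $t\neq\xi$.*

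Both notions describe the usual way of classifying with a map, by attaching a class to every neuron. Simulation implies acceptance.

## 3 An optimal representation

A term which is common to all activations affects neither the winner nor the ranking. We use the following form of the familiar correspondence between squared distances and affine functions.

**Lemma 3.1** *Let $H\subset\mathbb R^d$ be an affine hyperplane. Let $h_i:\{0,1\}\to\mathbb R$ be arbitrary and $\varphi_{il}:\mathbb R^d\to\mathbb R$ affine, for $i\in[N]$ and $l\in[k]$. Then there are weights and a function $\Psi$, independent of $i$, such that*

$$(a-w_i)^2+\sum_l\|z_l-c_{il}\|^2=h_i(a)+\sum_l\varphi_{il}(z_l)+\Psi(a,z_1,\dots,z_k)$$

*for all $a\in\{0,1\}$ and $z_1,\dots,z_k\in H$.*

**Proof.** After a translation, $H$ contains the origin. Let $\nu$ be a unit normal of $H$. On $H$, the function $\varphi_{il}(z)$ equals $v_{il}\cdot z$ plus a constant, for some $v_{il}\in H$. Put $w_i=(h_i(0)-h_i(1))/2$ and $c_{il}=-v_{il}/2$. The left hand side becomes

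$$h_i(a)+\sum_l\varphi_{il}(z_l)+a^2+\sum_l\|z_l\|^2+b_i$$

with constants $b_i$. Adding $\sqrt{\max_j b_j-b_i}\;\nu$ to $c_{i1}$ makes these constants equal. □

We can now separate the question of size from the recursion. Call a function $g:Q^k\to\mathbb R$ *additive* if $g(x)=\sum_l g_l(x_l)$ for some functions $g_l:Q\to\mathbb R$.

**Definition 3.2** *A* competition *of size $N$ for $\mathcal A$ consists of functions*

$$G_i(a,x)=h_i(a)+\sum_{l}g_{il}(x_l),\qquad i\in[N],$$

*and a map $\gamma:[N]\to Q$ such that, for every $(a,x)\in\{0,1\}\times Q^k$, the first index $i$ minimizing $G_i(a,x)$ satisfies $\gamma(i)=\delta(a,x)$.*

**Theorem 3.3** *For every automaton $\mathcal A$ and every $N$ the following are equivalent:*

1. *Some network with $N$ neurons simulates $\mathcal A$.*
2. *There is a competition of size $N$ for $\mathcal A$.*
3. *Some network with $N$ neurons and representation $rep_V$ simulates $\mathcal A$.*

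**Proof.** Assume 1. Choose a tree $\tau_q$ with state $q$ for every $q$, and put

$$G_i(a,x)=\tilde d(a(\tau_{x_1},\dots,\tau_{x_k}),i).$$

These functions have the required form. Their first minimizer is the winner of a tree with state $\delta(a,x)$. This gives 2.

Assume 2 and put $\gamma(0)=q_0$. The vectors $\mathbf e_0,\dots,\mathbf e_N$ lie in the hyperplane with coordinate sum one. Apply Lemma 3.1 to the linear functions defined by $\varphi_{il}(\mathbf e_j)=g_{il}(\gamma(j))$, and take $\alpha=\beta=1$. By induction over $t$, we have $R(t)=\mathbf e_j$ for some $j$ with $\gamma(j)=\delta^*(t)$. This gives 3, which obviously implies 1. □

Hence no function of the activity profile saves even one neuron over the unary code, as long as the winner has to identify the state. It remains to find out how small a competition can be.

## 4 Lower bounds

We use a family of automata which contains an arbitrary table. Regard $Q=[n]$ as the residues modulo $n$. For $f:Q^k\to Q$, let $\mathcal A_f$ have $q_0=n$, $F=\{1\}$, and

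$$\delta(0,x)=x_1-x_2+1,\qquad \delta(1,x)=f(x).$$

Define $\tau_1=0(\xi,\dots,\xi)$ and $\tau_{q+1}=0(\tau_q,\xi,\dots,\xi)$ for $q<n$. Then $\tau_q$ has state $q$, so a simulation needs at least $n$ neurons. The tree $t_x=1(\tau_{x_1},\dots,\tau_{x_k})$ has state $f(x)$. Moreover,

$$\delta^*(0(t,\tau_y,\xi,\dots,\xi))\in F\iff\delta^*(t)=y. \tag{1}$$

A statement holds for *almost all* $f$ if the proportion of exceptions among the $n^{n^k}$ tables tends to zero as $n\to\infty$.

**Lemma 4.1** *A winner based network which accepts the language of $\mathcal A_f$ simulates $\mathcal A_f$.*

**Proof.** Suppose $I(t)=I(t')$. Then $R(t)=R(t')$, so replacing $t$ by $t'$ in the tree in (1) does not change its winner. Taking $y=\delta^*(t)$ gives $\delta^*(t')=\delta^*(t)$. □

### Arbitrary representations

A competition has about $knN$ real parameters, so counting parameters gives only $N=\Omega(n^{k-1})$. We count instead how often each neuron wins for each value of each coordinate. This is the idea behind the Chow parameters of a threshold function [3]. A related count for patterns of shortest paths is due to Graham, Yao, and Yao [11].

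**Theorem 4.2** *Let $0<\varepsilon<1/e$. For almost all $f$, every network which simulates $\mathcal A_f$ has more than $(1/e-\varepsilon)\,n^{k-1+1/k}$ neurons.*

**Proof.** Suppose $\mathcal A_f$ is simulated with at most $N$ neurons. By Theorem 3.3, and by repeating a function if necessary, it has a competition of size $N$. For sufficiently small $\eta>0$, the additive functions

$$g_i(x)=G_i(1,x)+\eta i$$

have at every $x$ a unique minimizer $\omega(x)$, and $f=\gamma\circ\omega$. Absorb the constants into the summands and write $g_i(x)=\sum_l g_{il}(x_l)$. Define

$$m_\omega(i,l,q)=|\{x\in Q^k:\omega(x)=i,\ x_l=q\}|.$$

These numbers determine $\omega$. Indeed, if any map $\omega':Q^k\to[N]$ has the same numbers, then

$$\sum_x g_{\omega'(x)}(x)=\sum_{i,l,q}m_\omega(i,l,q)\,g_{il}(q)=\sum_x g_{\omega(x)}(x),$$

and uniqueness of the minimizers forces $\omega'=\omega$.

For each of the $kn$ pairs $(l,q)$, the $N$ numbers $m_\omega(i,l,q)$ are nonnegative integers with sum $M=n^{k-1}$. They can be chosen in $\binom{M+N-1}{M}\le(e(1+N/M))^M$ ways. There are $n^N$ maps $\gamma$. Hence the number of possible tables $f$ is at most

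$$n^N\,\bigl(e(1+N/M)\bigr)^{kn^k}.$$

Take $N=\lfloor(1/e-\varepsilon)Mn^{1/k}\rfloor$. For large $n$ we have $e(1+N/M)\le(1-\varepsilon)n^{1/k}$. The proportion of possible tables is then at most $n^N(1-\varepsilon)^{kn^k}$. This tends to zero because $N\log n=o(n^k)$. □

### Representations of small dimension

If the dimension is small, the number of parameters becomes the stronger restriction. We use Warren's theorem [21] in the form given in [9]: $m$ real polynomials of degree at most $D$ in $v\le m$ variables take at most $(8eDm/v)^v$ sign patterns in $\{-,0,+\}^m$. In particular, at most $m$ polynomials of degree at most two in $v\le m$ variables take at most

$$(16em)^v \tag{2}$$

sign patterns.

**Theorem 4.3** *There is a constant $c_k>0$ such that the following holds for almost all $f$. For every $d\ge1$, every Euclidean network of dimension $d$ which simulates $\mathcal A_f$ has more than $c_kn^k/d$ neurons.*

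**Proof.** Put $c_k=1/(2(4k+1)(k+2))$. Fix $N\ge n$ and $d$ with $Nd\le c_kn^k$. After division by $\beta$, the activations for $t_x$ are

$$b_i+\sum_l\|z_{x_l}-c_{il}\|^2,$$

where $z_q=R(\tau_q)$ and $b_i$ does not depend on $x$. Regard all $b_i$, $c_{il}$, and $z_q$ as free. This gives $v=N+kNd+nd\le(k+2)Nd$ real variables.

The winners of all $t_x$ are determined by the signs of at most $n^kN^2\le n^{3k}$ differences of activations. By (2), there are at most $(16en^{3k})^v\le n^{4kv}$ possibilities for large $n$. Together with the choice of $\gamma$, this leaves at most $n^{(4k+1)v}\le n^{n^k/2}$ tables. There are at most $n^{2k}$ pairs $(N,d)$, and $n^{2k}n^{n^k/2}=o(n^{n^k})$. □

By Lemma 4.1, both theorems also hold for winner based networks which merely accept the language.

## 5 Sharing neurons among transitions

To reach the bound of Theorem 4.2, an average neuron has to win about $n^{1-1/k}$ transitions with the same target. These transitions are scattered over $Q^k$. The difficulty is that an additive function which is small at $(p,q)$ and $(p',q')$ is also small at one of $(p,q')$ and $(p',q)$. We therefore let the winning activation vary over $Q^k$, following one function $\Phi$ which is shared by all neurons.

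### Chains

Choose a linear order on $Q$ for every coordinate, given by bijections $\pi_l:Q\to[n]$. Write $x\preceq x'$ if $\pi_l(x_l)\le\pi_l(x'_l)$ for all $l$. A *chain* is a set of pairwise comparable points, and an *antichain* is a set of pairwise incomparable points. Put

$$\Phi(x)=\Bigl(\sum_l\pi_l(x_l)\Bigr)^2.$$

The next lemma is an explicit instance of the greedy construction of Edmonds [6].

**Lemma 5.1** *For every nonempty chain $C\subseteq Q^k$ there is an integer valued additive function $g\ge\Phi$ such that $g(x)=\Phi(x)$ holds exactly for $x\in C$.*

**Proof.** Let $\Omega=[k]\times[n+1]$ and $S(x)=\{(l,j)\in\Omega:j\le\pi_l(x_l)\}$. The set $S(x)$ is a nonempty proper subset of $\Omega$, it determines $x$, and $|S(x)|^2=\Phi(x)$.

Write $C=\{x^1\prec\dots\prec x^r\}$, so that $S(x^1)\subset\dots\subset S(x^r)$. The *level* of $p\in\Omega$ is the least $j$ with $p\in S(x^j)$, or $r+1$ if there is none. Let $\theta(p,p')$ be $2$, $1$, or $0$ according as the level of $p'$ is smaller than, equal to, or larger than that of $p$. The function

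$$g(x)=\sum_{p\in S(x)}\ \sum_{p'\in\Omega}\theta(p,p')$$

is additive. Since $\theta(p,p')+\theta(p',p)=2$, we find

$$g(x)-\Phi(x)=\sum_{p\in S(x)}\ \sum_{p'\notin S(x)}\theta(p,p')\ \ge 0.$$

Equality holds iff all levels inside $S(x)$ are smaller than all levels outside. As $S(x)$ is nonempty and proper, this means $S(x)=S(x^j)$ for some $j\in[r]$. □

Thus one neuron can serve an entire chain. By Dilworth's theorem [5], a set $E\subseteq Q^k$ can be partitioned into $\operatorname{width}(E)$ chains, where the width is the largest size of an antichain in $E$. We need orders for which the sets of transitions with a common target have small total width.

### Random orders

Choose the $k$ orders independently and uniformly at random. For $k=2$, the classical estimate for monotone subsequences [16] applies to any set $E$ of $m$ points. An antichain has distinct values in both coordinates, and $r$ points with this property form an antichain with probability $1/r!$. With $y=e\sqrt m$, Stirling's bound gives

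$$\Pr(\operatorname{width}(E)\ge r)\le\frac{m^r}{r!^2}\le\frac{(y/r)^{2r}}{2\pi}\le\frac{e^{2(y-r)}}{2\pi}.$$

Using this for $r>y$ and the trivial bound otherwise, we obtain

$$\mathbb E\operatorname{width}(E)\le e\sqrt m+1. \tag{3}$$

For $k\ge3$, points of an antichain can share values. If no value is repeated in any coordinate of $E$, we have a random $k$-dimensional order, whose width is of order $m^{1-1/k}$ [2, 22]. We need this upper bound for arbitrary sets. The proof first removes dense parts, as in work on sunflowers [1], and then sums over load thresholds, as in work on greedy lattice animals [17].

**Lemma 5.2** *For every $k\ge1$ there is a constant $C_k$ such that $\mathbb E\operatorname{width}(E)\le C_k|E|^{1-1/k}$ for every finite set $Q$ and every nonempty $E\subseteq Q^k$.*

**Proof.** We use induction over $k$. For $k=1$ the width is one. Let $k\ge2$ and $s=\lceil|E|^{1/k}\rceil$. It suffices to prove the bound $O(s^{k-1})$.

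*Dense faces.* A *face of dimension $j$* is a subset of $Q^k$ obtained by fixing the values of $k-j$ coordinates. As long as some face of dimension $0<j<k$ contains more than $s^j$ remaining points of $E$, remove these points. This procedure does not depend on the orders. By induction, a removed set $E_0$ has expected width at most $C_j|E_0|^{1-1/j}\le C_j|E_0|/s$. Width is subadditive, so all removed sets together contribute $O(|E|/s)=O(s^{k-1})$. The remaining set $E'$ satisfies:

$$\text{every face of dimension } j \text{ contains at most } s^j \text{ points of } E',\qquad 0\le j\le k. \tag{4}$$

*Loads of cells.* Generate the orders by independent uniform variables $U_{l,q}\in(0,1]$, for $l\in[k]$ and $q\in Q$. The *cell* of $x$ is $(\lceil sU_{l,x_l}\rceil)_{l}\in[s]^k$. Let $L_b$ be the number of points of $E'$ in cell $b$. We claim that

$$\mathbb E L_b^3\le6^k. \tag{5}$$

The expectation is a sum over ordered triples of points, in which each distinct pair $(l,x_l)$ occurring in the triple contributes a factor $1/s$. Fix the first $j-1$ points, and let $J$ be the set of coordinates in which the $j$th point repeats an earlier value. There are at most $(j-1)^{|J|}$ choices of these values. By (4), each choice leaves at most $s^{k-|J|}$ points, and each such point contributes the new factor $s^{-(k-|J|)}$. The sum over the $j$th point is therefore at most $\sum_J(j-1)^{|J|}=j^k$. The product over $j=1,2,3$ gives (5).

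*Decomposition of an antichain.* Let $X\subseteq E'$ be an antichain and $A$ the set of its cells. No cell of $A$ is strictly smaller than another one in all coordinates. Engel, Mitsis, Pelekis, and Reiher [7, Section 2] show that every finite subset of $\mathbb Z^k$ with this property has a partition $A_1\cup\dots\cup A_k$ such that deleting coordinate $l$ is injective on $A_l$. We bound the number of points of $X$ in cells of $A_1$ by a random variable which does not depend on $X$. The other parts are treated symmetrically.

Partition $[s]^k$ into at most $(2s)^{k-2}$ *planes* according to the vector $(b_3-b_2,\dots,b_k-b_2)$. Within a plane, a cell is determined by $(b_1,b_2)$. For a plane $P$ and an integer $u\ge1$, let $Z_u(P)$ be the largest $r\geq0$ for which there exist

- cells $b^1,\dots,b^r\in P$ with $b^1_2<\dots<b^r_2$ and $b^1_1\ge\dots\ge b^r_1$, and
- $u$ points of $E'$ in each of these cells, such that points chosen in different cells differ in every coordinate.

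Two distinct cells $b,b'\in A_1\cap P$ have different second coordinates, say $b_2<b'_2$. Then $b_l<b'_l$ for all $l\ge2$. If $x,x'\in X$ lie in $b$ and $b'$, respectively, their incomparability forces $\pi_1(x_1)>\pi_1(x'_1)$. Hence $b_1\ge b'_1$, and $x$ and $x'$ differ in every coordinate. Consequently, at most $Z_u(P)$ cells of $A_1\cap P$ contain $u$ or more points of $X$. The number of points of $X$ in cells of $A_1$ is thus at most

$$\sum_P\sum_{u\ge1}Z_u(P). \tag{6}$$

*Expectation.* Clearly $Z_u(P)\le s$. For $1\le r\le s$, the cells in the definition can be chosen in at most

$$\binom sr\binom{s+r-1}r\le\frac{(2s^2)^r}{r!^2}$$

ways. Fix them. Let $Y$ count the choices of one ordered triple of points of $E'$ in each cell, where repetitions within a triple are allowed and points of different triples must differ in every coordinate. Such triples depend on disjoint sets of variables $U_{l,q}$. By independence and (5), $\mathbb EY\le6^{kr}$.

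If the points required in the definition exist, then $Y\ge u^{3r}$. Markov's inequality gives

$$\Pr(Z_u(P)\ge r)\le\Bigl(\frac{y^r}{r!}\Bigr)^2,\qquad y=\sqrt{2\cdot6^k}\;s\,u^{-3/2}.$$

Since a probability is at most its square root, this probability is also at most $(ey/r)^r$. For $r>2ey$ the latter is at most $ey\,2^{1-r}$. The terms with $r\le 2ey$ contribute at most $2ey$, so $\mathbb EZ_u(P)\le4ey$. The series $\sum_u u^{-3/2}$ converges. Hence (6) has expectation $O(s^{k-2}\cdot s)$, as required. □

### The construction

**Theorem 5.3** *Every automaton with $n$ states is simulated by a network with representation $rep_V$ and at most $2C_k\,n^{k-1+1/k}$ neurons. For $k=2$, at most $2e\,n^{3/2}+2n$ neurons suffice.*

**Proof.** Let $E_{a,q}=\{x\in Q^k:\delta(a,x)=q\}$. For each label these $n$ sets partition $Q^k$. By Lemma 5.2 and concavity,

$$\mathbb E\sum_{a,q}\operatorname{width}(E_{a,q})\le 2C_k\,n\,(n^{k-1})^{1-1/k}=2C_k\,n^{k-1+1/k}.$$

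For $k=2$, inequality (3) gives the bound $2e\,n^{3/2}+2n$. Fix orders for which the sum does not exceed its expectation, and partition every $E_{a,q}$ into $\operatorname{width}(E_{a,q})$ chains.

Enumerate all these chains as $K_i\subseteq E_{a_i,q_i}$. Let $g_i$ be the function of Lemma 5.1 for $K_i$, and put $\gamma(i)=q_i$ and $G_i(a,x)=\mathbf 1[a\ne a_i]+g_i(x)$. Then

$$G_i(a,x)\ge\Phi(x),\quad\text{with equality iff } a=a_i \text{ and } x\in K_i. \tag{7}$$

For every $(a,x)$, equality holds for exactly one $i$, and this index satisfies $\gamma(i)=\delta(a,x)$. We have obtained a competition, and Theorem 3.3 applies. □

A neuron which serves a short chain depends on the exact value of $g_{il}$ at only a few states. Elsewhere it suffices that the value is large. This allows us to reduce the dimension, in the way in which one proves that cyclic polytopes are neighborly [8].

**Theorem 5.4** *For every $d\ge1$, every automaton with $n$ states is simulated by a winner based Euclidean network of dimension $d$ with at most*

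$$8\,n^k/d+2C_k\,n^{k-1+1/k}$$

*neurons.*

**Proof.** We will choose points $z_q\in\mathbb R^d$ and put $r_\xi=z_{q_0}$ and $R(t)=z_{\gamma(I(t))}$. For $d\le2$, take distinct points and, for each of the $2n^k$ pairs $(a,x)$, one neuron with weight $(a,z_{x_1},\dots,z_{x_k})$ and state $\delta(a,x)$.

For $d\ge3$, let $s=\lfloor(d-1)/2\rfloor\ge d/4$. Cut the chains in the preceding proof into pieces of at most $s$ points. This adds at most $2n^k/s\le8n^k/d$ chains. Form the functions $G_i$ for these pieces, and write $g_i(x)=\sum_lg_{il}(x_l)$.

Let $V_{il}=\{x_l:x\in K_i\}$, and let $p_{il}$ be a polynomial of degree less than $s$ which agrees with $g_{il}$ on $V_{il}$. For sufficiently large $B$, the polynomial

$$\hat g_{il}(q)=p_{il}(q)+B\prod_{q'\in V_{il}}(q-q')^2$$

is at least $g_{il}$ on $Q$, with equality on $V_{il}$. Replacing every $g_{il}$ by $\hat g_{il}$ therefore preserves (7).

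The degree of $\hat g_{il}$ is at most $2s\le d-1$, so it is a linear function of $z_q=(1,q,\dots,q^{d-1})$. These points lie in an affine hyperplane. Lemma 3.1 provides the weights, and induction over the tree shows that the network simulates the automaton. □

Combining this with Section 4 yields the main result.

**Corollary 5.5** *As $n\to\infty$, the least number of neurons which suffices to simulate every automaton with $n$ states is $\Theta(n^{k-1+1/k})$ for unrestricted networks. For Euclidean networks of dimension $d$ it is*

$$\Theta\bigl(n^k/d+n^{k-1+1/k}\bigr),$$

*with constants independent of $d$. The same orders hold for winner based networks, both for simulation and for acceptance.*

## 6 Lattice indices and rankings

In Theorem 5.4 we were free to choose the code of the winner. We now consider the two remaining representations of Section 2, which are prescribed.

### The lattice index

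By Lemma 4.1 and Theorem 4.3, SOMSD on a lattice of fixed dimension needs $\Omega(n^k)$ neurons even for acceptance. A rectangular lattice with sides of length at least two has dimension at most $\log_2N$. Hence even the best such lattice needs $\Omega(n^k/\log n)$ neurons.

The possibility of a simulation by SOMSD is known [15]. For completeness, we verify that the order $n^k$ can be attained on cubic lattices, including all idle neurons in the count.

**Theorem 6.1** *For fixed $d$, every automaton with $n$ states is simulated with representation $rep_S$ on a $d$-dimensional cubic lattice of $O(n^k)$ neurons.*

**Proof.** Let $K=2(2n+1)^k/n$. For a vector $\mu$ of nonnegative integers indexed by $Q$, define

$$T(\mu)_q=\Bigl\lceil\frac1K\sum_{(a,x):\,\delta(a,x)=q}\ \prod_l\bigl(\mu_{x_l}+\mathbf 1[x_l=q_0]\bigr)\Bigr\rceil.$$

The map $T$ is monotone and preserves the condition $\sum_q\mu_q\le2n$. Iteration from zero therefore reaches a fixed point $\mu$ which satisfies this condition.

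Tile $\mathbb Z^d$ by a regular grid of cubes of side $\lceil K^{1/d}\rceil$, and take a cube of $\lceil(2n)^{1/d}\rceil^d$ tiles as the lattice. It has at most $4^d\cdot2nK=O(n^k)$ points. Assign $\mu_q$ of its tiles to the state $q$. Also assign to $q_0$ the tile outside the lattice which contains $r_\xi$.

For every label $a$ and every $k$-tuple of assigned tiles, with states $x_1,\dots,x_k$, create a neuron whose weight consists of $a$ and the centers of these tiles. Place it in a lattice tile assigned to $\delta(a,x)$. There is enough room because $T(\mu)=\mu$. Give the remaining neurons weights so distant that they never win.

Every point of $\mathbb Z^d$ is strictly closer to the center of its own tile than to any other center. Hence the winner is the neuron created for the current label and the tiles containing the representations of the subtrees. By induction, $R(t)$ lies in a tile assigned to $\delta^*(t)$. □

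### The ranking

The ranking is not winner based, so Lemma 4.1 does not apply to it. It can store the state among the losing neurons while the winner reports only the decision. This saves a further factor of order $\sqrt n$.

**Theorem 6.2** *Let $k=2$. The language of every automaton with $n$ states is accepted by a network with representation $rep_N$ and $5n+1$ neurons. For almost all $f$, every network with this representation which accepts the language of $\mathcal A_f$ has more than $n/100$ neurons.*

**Proof.** We use $n+1$ *markers* $\rho_0,\dots,\rho_n$ and, for every $(b,p)\in\{0,1\}\times Q$, one *probe* and one *output* neuron. Define the affine functions $\chi_q(z)=z_{\rho_q}-z_{\rho_{q-1}}-1$ for $q\in Q$. We maintain the following invariant:

$$R(t)\text{ is a permutation of }(0,\dots,N-1),\qquad\chi_q(R(t))=\mathbf 1[\delta^*(t)=q]\ \text{ for all } q.$$

For $r_\xi$, choose a ranking in which the markers appear consecutively in their order, except that one neuron lies between $\rho_{q_0-1}$ and $\rho_{q_0}$.

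Under the invariant, every function $g(\delta^*(t))=\sum_qg(q)\chi_q(R(t))$ of the state is affine in $R(t)$. All permutations lie in one affine hyperplane. Put $B=2n+2$. By Lemma 3.1, we can prescribe the following activations, up to a common term, for a tree with label $a$ and subtrees with states $x_1,x_2$:

$$\begin{array}{ll}
\text{marker }\rho_j:&2j,\\[2pt]
\text{probe }(b,p):&2\delta(b,p,x_2)-1+B\bigl(\mathbf 1[a\ne b]+\mathbf 1[x_1\ne p]\bigr),\\[2pt]
\text{output }(b,p):&-1+B\bigl(\mathbf 1[a\ne b]+\mathbf 1[x_1\ne p]+\mathbf 1[\delta(b,p,x_2)\notin F]\bigr).
\end{array}$$

We also add $i/(N+1)$ to the activation of neuron $i$, which removes ties and preserves strict inequalities.

Let $q=\delta(a,x_1,x_2)$. Apart from the markers, only the probe $(a,x_1)$ has its displayed value in $[0,2n]$. It lies between $\rho_{q-1}$ and $\rho_q$, so the invariant is preserved. The winner is the output neuron $(a,x_1)$ if $q\in F$, and $\rho_0$ otherwise.

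For the lower bound, fix $N\le n/100$. The rankings $R(\tau_1),\dots,R(\tau_n)$ can be chosen in at most $N^{Nn}$ ways. After division by $\beta$ and removal of a common term, an activation has the form

$$b_{i,a}-2c_{i1}\cdot R(t_1)-2c_{i2}\cdot R(t_2).$$

For given rankings of the subtrees, this is linear in the $v=2N+2N^2\le4N^2$ parameters, which we regard as free.

Given the $R(\tau_q)$, all rankings $R(t_x)$ are determined by the signs of at most $n^2N^2$ linear forms. Given these rankings too, the winners of all trees $0(t_x,\tau_y)$ are determined by the signs of at most $n^3N^2$ further linear forms. By (2), each stage has at most $(16en^5)^v\le n^{6v}$ outcomes for large $n$. These winners and the set $F'$ determine $f$ by (1). Hence the number of possible tables is at most

$$N^{Nn}\,n^{12v}\,2^N\le n^{50Nn}\le n^{n^2/2}.$$

The sum over all $N\le n/100$ is $o(n^{n^2})$. □

Note that the saving disappears if the winner has to identify the state, since Theorem 4.2 covers $rep_N$. The order $n^{3/2}$ is then attained as follows. Replace the output neurons by the integer valued competition of Theorem 5.3, shifted so that all its values are negative. The invariant is unaffected, and the unique minimizer of the competition becomes the winner.

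## 7 Discussion

We have determined how the internal representation limits the size of a self-organizing network for a tree automaton. If the winner identifies the state, the number of neurons decreases in inverse proportion to the dimension of the representation, until the dimension is of order $n^{1-1/k}$. Beyond this point the additive form of the activation is the limiting factor, and neither another metric nor access to the whole activity profile helps. If only membership in a language of binary trees is required, the lattice index, the unary code, and the ranking of [14] are separated by successive factors of order $\sqrt n$.

These results concern the existence of weights. They do not show that Hebbian learning finds them, and the codes in Theorem 5.4 have not been designed for noise tolerance. The following questions remain open:

- For binary trees, the worst case size of a simulation lies between $(1/e-o(1))\,n^{3/2}$ and $(2e+o(1))\,n^{3/2}$. Is there a limiting constant?
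- The lower bounds hold for almost all tables. Which explicit automata attain them?
- How many neurons does the ranking need for acceptance if $k\ge3$, and how many does RecSOM need?
- How does the trade-off between size and dimension change if the winner must keep a fixed relative margin?
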